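# Semidefinite Limits of Exact Recovery in Spiked Tensor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $s$-spiked tensor model, a balanced $\pm1$ labeling of $n$ nodes is observed through a fixed symmetric function $s$ of $k$ labels at a time, with Gaussian noise of level $\sigma$. Kim found the statistical threshold $\sigma^*$ for exact recovery. He also showed that his truncate-and-relax program is tight up to $\sigma_2^*$, where $\sigma_d^*$ is the statistical threshold of $s$ truncated to Fourier degree $d$.

We determine how far this can be improved by semidefinite methods that use no rounding. We work at noise levels proportional to $\sigma^*$ and assume $\sigma_2^*>0$. For any fixed $\delta\in(0,1)$, no relaxation of size $\exp(n^\delta)$ of any symmetric score is tight beyond $\sigma_2^*$. For arbitrary convex decision regions with semidefinite lifts of that size, the sharp threshold is
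$$\min\Big\{\sigma^*,\ \sqrt{\tfrac{2}{1-\delta}}\;\sigma_3^*\Big\}.$$
At polynomial size the threshold is $\min\{\sigma^*,\sqrt2\,\sigma_3^*\}$, and an explicit semidefinite program attains it. In particular, for the bisection-spiked model, polynomial size suffices up to the statistical threshold if and only if $k\le5$.

## 1 Introduction

Recovering hidden communities from noisy relations is a basic task in statistics and computer science; see [1] for a survey. For two balanced communities and pairwise relations, one semidefinite program (SDP) returns the true labeling, with no rounding, whenever recovery is statistically possible [3, 9].

Kim [13], building on joint work with Bandeira and Goemans [14], asked whether this remains true for relations among $k\ge3$ nodes. His *truncate-and-relax* algorithm keeps the part of the log-likelihood of degree at most two and relaxes it. It misses the statistical threshold by a constant factor. The degree-4 sum-of-squares (SoS) relaxation of the full likelihood does much worse.

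We ask how much of the constant factor can be regained by choosing a different program.

### 1.1 Description of the model

Fix $k\ge2$ and a symmetric function $s:\{\pm1\}^k\to\mathbb R$ of degree at least two. Write $\widehat s(r)$ for its Fourier coefficient on sets of size $r$. For $x\in\{\pm1\}^n$, let $s(x)$ be the $k$-tensor with entries $s(x_{i_1},\dots,x_{i_k})$. Let $n$ be even, and call $x$ *balanced* if $\mathbf 1^Tx=0$. We observe
$$Y=s(x_0)+\sigma W,\qquad \sigma^2=\tau\,\frac{n^{k-1}}{2\log n}.$$
Here $x_0$ is a uniform balanced vector, $W$ is the symmetrization of a tensor with i.i.d. $N(0,1)$ entries, and $\tau>0$ is a constant. Define
$$I_d=\Big(\frac{\sigma_d^*}{\sigma}\Big)^2=\frac1\tau\sum_{r=1}^{\min(d,k)}r\binom kr\widehat s(r)^2,\qquad I=I_k,\qquad\sigma^*=\sigma_k^*.$$
Exact recovery (up to sign, if $s$ is even) is possible for $I>1$ and impossible for $I<1$ [13, Theorem 2.2]. When $\widehat s(2)\neq0$, truncate-and-relax succeeds for $I_2>1$ and fails for $I_2<1$ [13, Theorems 2.14 and 2.15].

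The observations for which a relaxation is tight at $x$ form a convex set, described by the existence of a dual certificate. We keep only this feature.

**Definition 1.1.** A convex set $K\subseteq\mathbb R^N$ has a *lift of size $m$* if
$$K=\{z:\ (z,P)\in\mathcal L\text{ for some }P\succeq0\},$$
where $\mathcal L$ is an affine space of pairs of a vector and a symmetric $m\times m$ matrix.

A *semidefinite decoder of size $m$* assigns to every balanced $x$ a set $K_x$ of symmetric $k$-tensors with a lift of size at most $m$. The sets $K_x$ and $K_{x'}$ must have disjoint interiors whenever $s(x)\ne s(x')$. The decoder *succeeds* if $Y\in K_{x_0}$.

The sets may depend on $s$, $\sigma$ and $n$ in any way, and need not come from an objective function. Procedures that round or refine an SDP solution are not covered in general.

### 1.2 Main results

We begin with the lower bound.

**Theorem 1.2.** *Fix $\delta\in(0,1)$. Suppose that $I_3<(1-\delta)/2$, or that $I_2=0$. Then every semidefinite decoder of size at most $\exp(n^\delta)$ succeeds with probability $o(1)$.*

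Away from boundary cases, the statistical threshold is the only other obstruction.

**Theorem 1.3.** *Suppose that $I>1$ and $I_2>0$.*

*(i) If $I_3>1/2$, then with probability $1-o(1)$ the polynomial-size program (SDP) of Section 4.1 is feasible, and all its solutions have second moment matrix $x_0x_0^T$. If $s$ is not even, they also have mean $x_0$. The program defines a semidefinite decoder of polynomial size that succeeds with probability $1-o(1)$.*

*(ii) If $\delta\in(0,1)$ and $I_3>(1-\delta)/2$, then some semidefinite decoder of size at most $\exp(n^\delta)$ succeeds with probability $1-o(1)$.*

Thus, when $I>1$, $I_2>0$ and $I_3<1/2$, the least size of a successful decoder is $\exp(n^{1-2I_3+o(1)})$.

Our program compares pairs of labelings instead of maximizing a score. Among relaxations of symmetric scores, truncate-and-relax is already optimal.

**Theorem 1.4.** *Fix $\delta\in(0,1)$ and suppose that $I_2<1$. Let $h:\{\pm1\}^k\to\mathbb R$ be symmetric and nonconstant, possibly depending on $n$. Let $\mathcal C$ contain $h(x)$ for all balanced $x$ and have a lift of size at most $\exp(n^\delta)$. Then $h(x_0)$ maximizes $\langle Y,X\rangle$ over $X\in\mathcal C$ with probability $o(1)$.*

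### 1.3 The bisection-spiked model

In the main example of [13, 14], $s$ is the indicator that all $k$ labels agree. Then $I_2=I_3=(k-1)2^{2-k}I$.

**Corollary 1.5.** *In the bisection-spiked model, polynomial-size semidefinite decoders achieve exact recovery for every $I>1$ if and only if $k\le5$.*

The thresholds for $(\sigma/\sigma^*)^2$ are as follows.

| $k$ | 4 | 5 | 6 | 7 |
|---|---|---|---|---|
| Best relaxation of a symmetric score | 3/4 | 1/2 | 5/16 | 3/16 |
| Best polynomial-size semidefinite decoder | 1 | 1 | 5/8 | 3/8 |

For $k=6$ and $1<I<8/5$, the least size of a successful decoder is $\exp(n^{1-5I/8+o(1)})$. A standard two-round algorithm solves the same instances in polynomial time (Section 6).

### 1.4 Earlier work: An overview

The closest results are those of [13, 14]. For the bisection-spiked model with $k=4$, they give an SDP that is tight up to $\sqrt{3/4}\,\sigma^*$. Degree-4 SoS on the full likelihood fails there once $\sigma\ge n\,\mathrm{polylog}(n)$ [13, Theorem 2.7]; see also [11]. Gaudio and Joshi [7] proved the conjectured threshold of truncate-and-relax in the hypergraph block model. Guo, Fang and Lu [8] found the tightness boundary of the usual SDP with logarithmically many communities. Each of these results concerns one specified relaxation.

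Lower bounds for all small SDP formulations of a given problem were proved by Lee, Raghavendra and Steurer [17], and recently made exponential in [15, 18, 19]. We borrow from this line of work the strategy of writing a positive semidefinite matrix-valued function, after smoothing, as an approximate sum of low-degree squares. Lemma 3.5 is a variant of that idea, and we claim no novelty for the principle. Proposition 3.1 combines it with a moment condition of the kind used in the low-degree method [16].

A decoder need not approximate any prescribed polytope or objective, so those lower bounds do not apply to it directly. Our main contributions are the construction of a common interior point of two decision regions, and a program that matches the resulting bound. Estimation through pairwise tests goes back to Le Cam and Birgé; see [4].

## 2 Preliminaries

### 2.1 Notations

Put $\ell=n\log n$. Constants $C,c>0$ may depend on all fixed parameters, but not on $n$. We write $\gamma$ for standard Gaussian measure, and "w.h.p." for "with probability $1-o(1)$". Juxtaposition of vectors denotes the symmetrized tensor product, so $u^r=u^{\otimes r}$.

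For a balanced $x$ and another labeling $x'$, we always write
$$u=\frac{x}{\sqrt n},\qquad v=\frac{x'}{\sqrt n},\qquad R=\langle u,v\rangle,\qquad w=v-Ru,\qquad q=1-R^2=\|w\|^2.$$
Let $y_i=(1-x_ix_i')/2$ be the indicator of disagreement, and let $\bar y$ be its average. Then
$$w_i=-2u_i(y_i-\bar y),\qquad q=4\bar y(1-\bar y).\tag{2.1}$$

### 2.2 Decomposition by Fourier degree

The maps $A\mapsto\binom kr^{1/2}A\,(\mathbf 1/\sqrt n)^{k-r}$ identify $\bigoplus_{r=0}^k\mathrm{Sym}^r(\mathbf 1^\perp)$ isometrically with $\mathrm{Sym}^k(\mathbb R^n)$. In these coordinates $s(x)/\sigma$ becomes
$$M(x)=(\lambda_ru^r)_{r=0}^k,\qquad\lambda_r=\binom kr^{1/2}\frac{\widehat s(r)n^{k/2}}{\sigma},\qquad\sum_{r\le d}r\lambda_r^2=2I_d\,\ell.\tag{2.2}$$
We set $\lambda_3=0$ if $k=2$. Note that $s(x)=s(x')$ only if $x'=x$, or if $s$ is even and $x'=-x$.

From now on the data are $Z=Y/\sigma=(Z_r)_r$, and we rescale the sets $K_x$ accordingly. Relative to a labeling $x$, put $W_r=Z_r-\lambda_ru^r$. Let $W_{r,j}$ be the $j$-tensor obtained by contracting $W_r$ with $r-j$ copies of $u$. Let $\Pi$ be the projection onto $\{\mathbf 1,u\}^\perp$, and put $g_r=r\,\Pi W_{r,1}$. When $x=x_0$, the $W_r$ are independent standard Gaussians and $g_r\sim N(0,r\Pi)$.

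The next lemma says that a score with too little signal is improved by flipping many labels. Such estimates are familiar from the study of misclassification rates (e.g. [6]). The proof is in Section 7.2.

**Lemma 2.1.** *Fix $0<I'<a<1$. Let $\mu\in\mathbb R^k\setminus\{0\}$, possibly depending on $n$. Put $F(x')=\sum_{r\ge1}\mu_r\langle Z_r,v^r\rangle$ and $\varsigma^2=\sum_r r\mu_r^2$. If $\sum_r r|\mu_r\lambda_r|\le\varsigma\sqrt{2I'\ell}$, then w.h.p. some balanced $x'$ satisfies $F(x')-F(x_0)\ge\varsigma\,n^{1/2-a}$.*

### 2.3 Pseudo-expectation functionals

For polynomials in $x'$, write $A\succeq B$ if $A-B$ agrees on $\{\pm1\}^n$ with a sum of squares of degree at most $D$. Write $|A|\preceq B$ if $B\succeq\pm A$. All our derivations have degree bounded in terms of $k$, and $D=D(k)$ is chosen large enough for them. A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on functions of degree at most $D$ on the cube, with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}A\ge0$ whenever $A\succeq0$.

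We use two rules freely.

- If $|A|\preceq A'$ and $|B|\preceq B'$, then $|AB|\preceq A'B'$. Indeed, $2(A'B'\pm AB)=(A'+A)(B'\pm B)+(A'-A)(B'\mp B)$.
- A polynomial in $R$ that is nonnegative on $[-1,1]$ is $\succeq0$. By the Markov–Lukács theorem it equals $S_0+(1-R^2)S_1$ for sums of squares $S_0,S_1$, and $1-R^2=\|w\|^2$.

## 3 Lower bound: Impossibility

*Informal overview.* The components of degree at most three leave about $n^{1-I_3}$ labels undecided. Take two labelings $x,x'$ that these components cannot tell apart. For $r\ge4$, there is a tensor that agrees with $u^r$ to second order at $u$ and with $v^r$ to second order at $v$. Seen from either labeling, the discrepancy is a sparse spike of order at least three. A set of size $\exp(n^\delta)$ cannot exclude such a spike once the labelings differ in many more than $n^{(1+\delta)/2}$ places. Hence $K_x$ and $K_{x'}$ overlap.

The following proposition, proved in Section 3.3, describes what a small lift cannot exclude.

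**Proposition 3.1.** *Let $K\subseteq\mathbb R^N$ have a lift of size $m$, with $\gamma(K)>0$. Let $T$ be a finitely supported random vector and $T'$ an independent copy. Suppose that $L\ge1$ is an integer, that $m,N,\|T\|\le e^L$, and that*
$$\|\langle T,T'\rangle\|_{L^{2j}}\le j/100\qquad(1\le j\le12L).$$
*Then $\mathbb E\operatorname{dist}(T,K)\le20/\sqrt{\gamma(K)}$.*

### 3.1 Two labelings and an interpolating tensor

**Lemma 3.2.** *Suppose $0<I_3<a<1$. Let $x=x_0$, and draw $x'$ from the posterior law of $x_0$ given $(Z_r)_{r\le3}$. Then $q\ge n^{-a}$ w.h.p.*

*Proof.* The posterior weights are proportional to $e^{F(x')-F(x_0)}$, where $F(x')=\sum_{r=1}^3\lambda_r\langle Z_r,v^r\rangle$. Choose $a'\in(I_3,a)$. By Lemma 2.1, w.h.p. some weight is at least $\exp(n^{1-a'})$.

Each weight is a likelihood ratio, so it has mean one given $x_0$. By (2.1), at most $n^{n^{1-a}}$ labelings have $q<n^{-a}$. By Markov's inequality, their total weight is w.h.p. at most $n^{1+n^{1-a}}=o(\exp(n^{1-a'}))$. ∎

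**Lemma 3.3.** *Fix $x$ and $R$. Let $w,\widetilde w$ come from two independent uniform balanced labelings with overlap $R$ with $x$. For $2\le p\le nq^2$,*
$$\|\langle w,\widetilde w\rangle\|_{L^p}\le Cq\sqrt{p/n}.$$

*Proof.* By negating both labelings if needed, we may assume that the disagreement sets $S,\widetilde S$ have size $d\le n/2$. Then $d\le nq/2$, and (2.1) gives
$$\langle w,\widetilde w\rangle=\frac4n\Big(|S\cap\widetilde S|-\frac{d^2}n\Big).$$
Given $S$, the intersection size is a sum of two independent hypergeometric variables, with total mean $d^2/n$. Its centered absolute moments are at most those for sampling with replacement [10, Theorem 4]. By Bernstein's inequality, its centered $L^p$ norm is $O(\sqrt{pd^2/n}+p)$. Finally, $p/n\le q\sqrt{p/n}$. ∎

For $r\ge3$ and $q>0$, put $w'=u-Rv$ and define
$$B_r(x,x')=q^{-r}\sum_{j>r/2}\binom rj\,(R^{r-j}-R^j)\,w^j\,w'^{\,r-j}.$$

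**Lemma 3.4.** *We have*
$$u^r+B_r(x,x')=v^r+B_r(x',x).\tag{3.1}$$
*Moreover, $B_r(x,x')=\sum_{i>r/2}c_{r,i}(R)\,w^iu^{r-i}$. If $R\ge-1/2$, then $|c_{r,i}|\le Cq^{1-i}$. Also $c_{3,2}=3(R-R^2)/q^2$.*

*Proof.* Since $qv=w+Rw'$ and $qu=w'+Rw$,
$$v^r-u^r=q^{-r}\sum_{j=0}^r\binom rj(R^{r-j}-R^j)\,w^jw'^{\,r-j}.$$
A term with $j=r/2$ vanishes. The terms with $j>r/2$ sum to $B_r(x,x')$, and those with $j<r/2$ sum to $-B_r(x',x)$. This proves (3.1).

For the coefficients, substitute $w'=qu-Rw$, so that each factor $u$ brings a factor $q$. When $R\ge-1/2$, we have $|R^{r-j}-R^j|\le r(1-R)\le2rq$. ∎

For $r\ge4$, only indices $i\ge3$ occur. This is why the threshold involves $I_3$.

### 3.2 Proof of Theorem 1.2

Suppose that a decoder of size $\exp(n^\delta)$ succeeds with probability at least $\eta>0$ for infinitely many $n$. Put $C_x=K_x-M(x)$, so that $\mathbb E_x\gamma(C_x)\ge\eta$.

We first treat the case $I_2>0$ and $I_3<(1-\delta)/2$. Choose $\theta\in(0,1)$ and $a$ with
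$$I_3/\theta^2<a<(1-\delta)/2.$$
The subscripts "lo" and "hi" refer to the components of degree at most three and at least four.

**Step 1: Coupling.** Let $x$ be uniform and balanced, and let $G,H$ be independent standard Gaussians on the data space. Put $V=M_{\rm lo}(x)+\theta G_{\rm lo}$. Draw $x'$ afresh from the conditional law of $x$ given $V$, and define $G'$ by
$$V=M_{\rm lo}(x')+\theta G'_{\rm lo},\qquad G'_{\rm hi}=G_{\rm hi}.$$
Given $\mathcal F=(V,G_{\rm hi},H)$, the pairs $(x,G)$ and $(x',G')$ are i.i.d.

Let $A$ be the event that $G,H\in C_x$, and $A'$ the event that $G',H\in C_{x'}$. Then $\mathbb P(A)=\mathbb E\gamma(C_x)^2\ge\eta^2$, so
$$\mathbb P(A\cap A')=\mathbb E\big[\mathbb P(A\mid\mathcal F)^2\big]\ge\eta^4.$$
Given $\mathcal F$ and $A\cap A'$, the vectors $u,v$ are still i.i.d. Hence $R$ has nonnegative conditional mean, and $R\ge-1/2$ with conditional probability at least $1/3$.

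Let $\eta_1=\eta^4/6$. Since $H$ is independent of $(x,x')$, the event that $H\in C_x\cap C_{x'}$ and $\gamma(C_x\cap C_{x'})<\eta_1$ has probability at most $\eta_1$. Lemma 3.2, applied at noise level $\theta\sigma$, gives $q\ge n^{-a}$ w.h.p. So with probability at least $\eta_1-o(1)$,
$$G\in C_x,\quad G'\in C_{x'},\quad\gamma(C_x\cap C_{x'})\ge\eta_1,\quad R\ge-\tfrac12,\quad q\ge n^{-a}.\tag{3.2}$$

**Step 2: Moments of the interpolating tensor.** Let $B(x,x')$ have components $\lambda_rB_r(x,x')$ in high degrees and zero in low degrees.

Condition on an $x$ with $\gamma(C_x)\ge\eta_1$ and on a value of $R$ allowed by (3.2). By permutation symmetry, $x'$ is uniform among balanced labelings with overlap $R$. Let $\widetilde B$ be an independent copy of $B=B(x,x')$. Note that
$$\langle w^iu^{r-i},\widetilde w^{i'}u^{r-i'}\rangle=\mathbb 1_{i=i'}\binom ri^{-1}\langle w,\widetilde w\rangle^i.$$
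Put $L=\lceil n^\delta\rceil$. Since $nq^2\ge n^{1-2a}$ and $1-2a>\delta$, Lemmas 3.3 and 3.4 give, for $j\le12L$,
$$\|\langle B,\widetilde B\rangle\|_{L^{2j}}\le C\ell\sum_{i=3}^kq^{2-2i}\big(q\sqrt{j/n}\big)^i=Cj\log n\sum_{i=3}^k\Big(\frac{j}{nq^2}\Big)^{i/2-1}\le jn^{-c}.\tag{3.3}$$
The dimension and $\|B\|$ are polynomially bounded. So Proposition 3.1 applies to $C_x$ and $T=(\log n)B$. By Markov's inequality, with conditional probability $1-o(1)$,
$$\operatorname{dist}\big((\log n)B(x,x'),\,C_x\big)<\sqrt{\log n}.\tag{3.4}$$
The same holds with $x$ and $x'$ exchanged. Fix an outcome satisfying (3.2) and both versions of (3.4).

**Step 3: A common interior point.** Let $z_0$ be the barycenter of $\gamma$ conditioned on $C_x\cap C_{x'}$. By Cauchy–Schwarz, $\|z_0\|\le\eta_1^{-1/2}$.

Every one-dimensional marginal of this conditioned measure has density at most $(\eta_1\sqrt{2\pi})^{-1}$. Its mean therefore lies at least $\eta_1\sqrt{2\pi}/2>\eta_1$ below the top of its support. By convexity, $C_x\cap C_{x'}$ contains the ball of radius $\eta_1$ about $z_0$.

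Let $\phi$ be the Minkowski functional of $C_x-z_0$, so that $\phi(\cdot)\le\|\cdot\|/\eta_1$. By (3.4),
$$(\log n)\,\phi(B(x,x'))\le1+\big(\|z_0\|+\sqrt{\log n}\big)/\eta_1.$$
Thus $\phi\big(\theta(G-z_0)+B(x,x')\big)\le\theta+o(1)<1$, and
$$M(x)+\theta G+(1-\theta)z_0+B(x,x')\in\operatorname{int}K_x.$$
In the same way,
$$M(x')+\theta G'+(1-\theta)z_0+B(x',x)\in\operatorname{int}K_{x'}.$$
The low components of these two points agree by the definition of $G'$, and the high components agree by (3.1). Since $q>0$, we have $s(x)\ne s(x')$. This contradicts Definition 1.1.

**The case $I_2=0$.** Let "lo" mean degree at most two, let "hi" mean degree at least three, and take $\theta=1/2$. Now $V$ is independent of $x$, so $|R|\le n^{-1/4}$ w.h.p. Use this condition in (3.2) in place of $q\ge n^{-a}$.

The only new term in (3.3) comes from $c_{3,2}=O(|R|)$. It contributes at most $C\ell R^2j/n\le jn^{-c}$. The rest of the proof is unchanged. ∎

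### 3.3 Proof of Proposition 3.1

We need the following lemma, whose proof is deferred to Section 7.1.

**Lemma 3.5.** *Let $P$ map $\{\pm1\}^d$ to positive semidefinite $m\times m$ matrices, and let $J\ge1$. There is a positive semidefinite matrix $\Omega$, with $m\times m$ blocks $\Omega_{\alpha\beta}$ indexed by $\alpha,\beta\in\{0,\dots,J\}^d$, such that $\|\Omega\|_F^2\le\mathbb E\|P\|_F^2$ and*
$$\sum_S\widehat P(S)\,t^S\equiv\sum_{\alpha,\beta}\Omega_{\alpha\beta}\,(3t)^{\alpha+\beta}\pmod{t_1^{J+1},\dots,t_d^{J+1}}.$$

Let $G$ be standard Gaussian and put $\rho^2=\mathbb E\operatorname{dist}(G,K)^2$. The distance has variance at most one by the Gaussian Poincaré inequality, and it vanishes with probability $\gamma(K)$. Hence $\rho^2\le2/\gamma(K)$. By convexity, $\operatorname{dist}(0,K)\le\rho$. Put $J=12L$.

**Step 1: Passing to a cube.** For a large integer $\nu$ and uniform $\xi\in\{\pm1\}^{N\times\nu}$, put $G(\xi)_a=\nu^{-1/2}\sum_c\xi_{a,c}$. Let $\bar G(\xi)$ be its projection onto the ball of radius $\sqrt N$. Choose $(z(\xi),P(\xi))\in\mathcal L$ with $P(\xi)\succeq0$ and
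$$\|z(\xi)-\bar G(\xi)\|\le\operatorname{dist}(\bar G(\xi),K)+1.$$
Then $\|z(\xi)\|\le2\sqrt N+\rho+1$. The error $f(\xi)=z(\xi)-G(\xi)$ satisfies
$$\|f(\xi)\|\le\operatorname{dist}(G(\xi),K)+2\big(\|G(\xi)\|-\sqrt N\big)_++1.$$
A standard Gaussian has $\mathbb E(\|G\|-\sqrt N)^2\le2$. By the central limit theorem and uniform integrability, $(\mathbb E\|f\|^2)^{1/2}\le\rho+4$ for large $\nu$.

**Step 2: Rescaling.** We normalize the lift in the spirit of [5]. Restrict the matrices $P(\xi)$ to the sum of their ranges. Let $(z_*,P_*)$ maximize the determinant over the convex hull of the pairs $(z(\xi),P(\xi))$. After a congruence, $P_*=\mathrm{Id}$. First-order optimality then gives $\operatorname{tr}P(\xi)\le m$, so $\|P(\xi)\|_F\le m$.

**Step 3: Extrapolation.** Put $t_{a,c}=T_a/\sqrt\nu$. For a function $F$ on the cube, define
$$\Lambda F=\sum_{|S|\le J}\widehat F(S)\,t^S.$$
This is an affine combination of the values of $F$, so $(\Lambda z,\Lambda P)\in\mathcal L$. Also $\Lambda z=T+\Lambda f$.

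Let $\Sigma_j$ be the matrix $(\mathbb E\,t^{\alpha+\beta})_{|\alpha|=|\beta|=j}$. Then
$$\|\Sigma_j\|_F^2=\mathbb E\Big(\sum_{|\alpha|=j}t^\alpha t'^\alpha\Big)^2.$$
The inner sum is the coefficient of $\omega^j$ in $\prod_a(1-\omega T_aT_a'/\nu)^{-\nu}$. It tends to $\langle T,T'\rangle^j/j!$ as $\nu\to\infty$. For $j\ge1$ we have $(j/100)^j/j!\le(e/100)^j<36^{-j}$. So for large $\nu$,
$$\|\Sigma_j\|_F\le36^{-j}\qquad(0\le j\le J).$$
Applying this to each Fourier level of $f$ gives
$$\mathbb E\|\Lambda f\|\le\sum_j6^{-j}(\rho+4)\le\tfrac65(\rho+4).$$

**Step 4: Positivity.** Take $\Omega$ from Lemma 3.5 and put
$$\Gamma_{ij}=\sum_{|\alpha|=i,\,|\beta|=j}\Omega_{\alpha\beta}(3t)^{\alpha+\beta}.$$
The block matrix $(\Gamma_{ij})_{i,j\le J}$ is positive semidefinite, and $\Lambda P=\sum_{i+j\le J}\Gamma_{ij}$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}\Gamma_{jj}\le9^j\sqrt m\,\|\Omega\|_F\|\Sigma_j\|_F\le m^{3/2}4^{-j}.$$
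Since $\|\Gamma_{ij}\|_{\rm op}^2\le\operatorname{tr}\Gamma_{ii}\operatorname{tr}\Gamma_{jj}$, we get $\mathbb E\|\Gamma_{ij}\|_{\rm op}\le m^{3/2}2^{-i-j}$.

The terms with $i,j\le J/2$ sum to a positive semidefinite matrix. Let $\Xi$ be the sum of the operator norms of the other terms. Then
$$\Lambda P+\Xi\,\mathrm{Id}\succeq0,\qquad\mathbb E\,\Xi\le4m^{3/2}2^{-6L}\le e^{-L}.$$
Hence $(\Lambda z+\Xi z_*)/(1+\Xi)\in K$. Its distance from $T$ is at most $\|\Lambda f\|+\Xi(\|z_*\|+\|T\|)$. This has mean at most $3\rho+9\le20/\sqrt{\gamma(K)}$. ∎

## 4 Upper bound: Achievability

Throughout this section, $I>1$ and $I_2>0$. For part (i) of Theorem 1.3 put $\beta=0$. For part (ii) choose $\beta\in(0,\delta)$ with $I_3>(1-\beta)/2$. Put $b=\lceil n^\beta\rceil$, and fix $\epsilon\in(0,1)$ with
$$(1-\epsilon)^2I>1,\qquad(1-\epsilon)^2I_3>\tfrac{1-\beta}2+\epsilon.\tag{4.1}$$

### 4.1 The program

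Define comparisons between $x$ and $x'$ by
$$\Delta_r=\lambda_r\langle Z_r,u^r-v^r\rangle,\qquad\Delta_3^\circ=3\lambda_3R\,\langle Z_3,u\,v\,(u-v)\rangle.$$
For balanced labelings, $\sum_r\Delta_r$ is the log-likelihood ratio. The expression $\Delta_3^\circ$ agrees with $\Delta_3$ to first order at $v=u$, but it pairs $Z_3$ with at most two copies of $v$. Put $\zeta=q\sqrt{n/b}\,\log n$ and
$$\Psi_{\rm lo}=\Delta_1+\Delta_2+\Delta_3^\circ+(\log n)^{1/4}q\,(\Delta_1+\Delta_2),$$
$$\Psi(x,x')=\sum_{r=1}^k\Delta_r+\zeta^k\,\Psi_{\rm lo}.$$
These formulas make sense for all $x,x'\in\{\pm1\}^n$. The function $\Psi$ is linear in the data and antisymmetric in $(x,x')$. It judges nearby labelings by the full likelihood, and distant ones by the low-degree components.

For $b=1$, the algorithm solves the following feasibility problem:
$$\text{find a pseudo-expectation }\widetilde{\mathbb E}\text{ in }x\text{ such that }\ \widetilde{\mathbb E}_x\Psi(x,x')\succeq0\ \text{ as a polynomial in }x'.\tag{SDP}$$
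This is a single semidefinite program of size $n^{O_k(1)}$. It does not require knowledge of $\sigma$, which only rescales $\Psi$.

### 4.2 Regular noise

For each $b$-dimensional coordinate subspace, fix a $\frac1{2k}$-net of its unit sphere of size at most $(4k+1)^b$. Let $\mathcal N$ be the union of these nets. For $d\in\{3,k\}$, put
$$g_{\le d}=\sum_{1\le r\le d}\lambda_rg_r,\qquad\kappa_d=2(1-\epsilon)I_d\sqrt n\log n,\qquad E_d=\frac2{\sqrt n}\sum_i\big(|(g_{\le d})_i|-\kappa_d\big)_+.$$
Call $Z$ *regular for $x$* if the following hold, where $C_0$ is a large constant.

1. For all $r\ge1$, we have $|W_{r,0}|\le C_0\sqrt{\log n}$, $\|g_r\|_\infty\le C_0\sqrt{\log n}$ and $\|g_r\|_2\le C_0\sqrt n$. For $r\ge2$, also $\|W_{r,2}\|_{\rm op}\le C_0\sqrt n$.
2. For $3\le j\le r$ and $a_1,\dots,a_j\in\mathcal N$, we have $|\langle W_{r,j},a_1\otimes\dots\otimes a_j\rangle|\le C_0\sqrt{b\log n}$.
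3. $E_k=0$ and $E_3\le n^{-\epsilon}\sqrt{nb}$.

These conditions are linear, piecewise linear or spectral norm constraints on $Z$. The set they define has a lift of size $n^{O(b)}$.

**Lemma 4.1.** *W.h.p., $Z$ is regular for $x_0$.*

*Proof.* Conditions 1 and 2 follow from Gaussian tail bounds and union bounds over nets. The coordinates of $g_{\le d}$ have variance at most $2I_d\ell$, and $\kappa_d^2/(4I_d\ell)=(1-\epsilon)^2I_d\log n$. Hence
$$\mathbb P(E_k>0)\le2n^{1-(1-\epsilon)^2I},\qquad\mathbb E E_3\le C\sqrt{\log n}\;n^{1-(1-\epsilon)^2I_3}.$$
Condition 3 follows from (4.1) and Markov's inequality. ∎

Let $\chi=0$ if $s$ is even, and $\chi=1$ otherwise.

**Proposition 4.2.** *For large $n$, if $Z$ is regular for $x$, then*
$$\Psi(x,x')\ge c\,\ell\,\big(q+\chi(1-R)^2\big)\qquad\text{for all }x'\in\{\pm1\}^n.$$
*When $b=1$, this holds with $\succeq$ in place of $\ge$.*

*Proof of Theorem 1.3.* For (ii), let $K_x$ be the set of data that are regular for $x$. Suppose $Z\in K_x\cap K_{x'}$ with $s(x)\ne s(x')$. Then $\Psi(x,x')$ and $\Psi(x',x)$ are both positive, which contradicts antisymmetry. So these sets form a decoder of size $n^{O(b)}\le\exp(n^\delta)$. It succeeds w.h.p. by Lemma 4.1.

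For (i), suppose $Z$ is regular for $x_0$. Then evaluation at $x_0$ is feasible for (SDP). For any feasible $\widetilde{\mathbb E}$, with $R$ the overlap of $x$ and $x_0$,
$$0\le\widetilde{\mathbb E}\,\Psi(x,x_0)=-\widetilde{\mathbb E}\,\Psi(x_0,x)\le-c\,\ell\,\widetilde{\mathbb E}\big[q+\chi(1-R)^2\big].$$
So $\widetilde{\mathbb E}R^2=1$, and also $\widetilde{\mathbb E}R=1$ if $\chi=1$. First and second moments lie in $[-1,1]$, so these equalities force $\widetilde{\mathbb E}xx^T=x_0x_0^T$ and $\widetilde{\mathbb E}x=x_0$, respectively.

The associated sets $K_x=\{Z:\Psi(x,\cdot)\succeq0\}$ have lifts of polynomial size. On $K_x\cap K_{x'}$, the linear functional $Z\mapsto\Psi(x,x')$ vanishes. If $s(x)\ne s(x')$, this functional is positive at $Z=M(x)$, which is regular for $x$. Hence the interiors are disjoint. ∎

### 4.3 Proof of Proposition 4.2

**Lemma 4.3.** *The following hold as polynomial inequalities in $x'$.*

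*(a) For a $j$-tensor $A$ with $j\le k$, we have $|\langle A,w^j\rangle|\preceq\|A\|_\infty(\sqrt n\,q)^j$.*

*(b) For a symmetric matrix $A$, we have $|w^TAw|\preceq\|A\|_{\rm op}\,q$.*

*(c) For $g\perp u$ and $\kappa\ge0$,*
$$|\langle g,w\rangle|\preceq\frac{q}{2\sqrt n}\big(n\kappa+\|g\|_1\big)+\frac2{\sqrt n}\sum_i(|g_i|-\kappa)_+.$$

*Proof.* By (2.1), $|w_i|\preceq\frac2{\sqrt n}\big(y_i(1-\bar y)+(1-y_i)\bar y\big)$. The right sides sum to $\sqrt n\,q$, which gives (a). Part (b) follows from $q=\|w\|^2$.

For (c), put $X=\sum_ix_ig_iy_i$, so that $\langle g,w\rangle=-2X/\sqrt n$. Since $\sum_ix_ig_i=0$, we may replace $y_i$ in $X$ by $y_i-1$ or by $y_i-\frac12$. With $E=\sum_i(|g_i|-\kappa)_+$, the three expressions give
$$|X|\preceq n\kappa\bar y+E,\qquad|X|\preceq n\kappa(1-\bar y)+E,\qquad|X|\preceq\tfrac12\|g\|_1.$$
Combine them with weights $(1-\bar y)^2$, $\bar y^2$ and $2\bar y(1-\bar y)$, which sum to one. This gives $|X|\preceq\frac q4(n\kappa+\|g\|_1)+E$. ∎

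Substituting $v=Ru+w$ writes each comparison in the form
$$\lambda_r\Big[a_0\,(\lambda_r+W_{r,0})-a_1\langle g_r,w\rangle-\sum_{j=2}^ra_j\langle W_{r,j},w^j\rangle\Big].\tag{4.2}$$
For $\Delta_r$, the coefficients are $a_0=1-R^r$, $a_1=R^{r-1}$ and $a_j=\binom rjR^{r-j}$ for $j\ge2$. For $\Delta_3^\circ$, they are $a_0=3R^2(1-R)$, $a_1=R(2R-1)$, $a_2=3R$ and $a_3=0$.

**Step 1: Terms of order at most two.** In every case $a_0\succeq0$, and
$$a_0\succeq\tfrac r2\,q+\tfrac14\mathbb 1_{r\text{ odd}}(1-R)^2-Cq^2.$$
To see this, subtract the first two terms on the right from $a_0$. The difference vanishes to second order at $R=1$. At $R=-1$ it vanishes to second order if $r$ is even, and it is positive if $r$ is odd. So its ratio to $q^2$ is bounded below on $(-1,1)$.

Also $\lambda_r(\lambda_r+W_{r,0})=(1+o(1))\lambda_r^2$. By (2.2), the terms $a_0$ with $r\le d$ therefore contribute at least
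$$(1-o(1))\Big(I_d\,\ell q+\tfrac14(1-R)^2\sum_{r\le d,\ r\text{ odd}}\lambda_r^2\Big)-C\ell q^2.$$

In the linear terms, write $a_1=R+(a_1-R)$. Lemma 4.3(c) with $\kappa=\kappa_d$ gives
$$|R\langle g_{\le d},w\rangle|\preceq(1-\epsilon+o(1))\,I_d\,\ell q+E_d.$$
Lemma 4.3(a) gives $|\lambda_r\langle g_r,w\rangle|\preceq C\ell q$. For even $r$, we have $|a_1-R|\preceq Cq$, so the remaining error is at most $C\ell q^2$. For odd $r$ with $\lambda_r\ne0$, we have $|a_1-R|\preceq C(1-R)$, so the error is at most
$$C\ell q(1-R)\preceq\tfrac18\lambda_r^2(1-R)^2+C'\ell q^2.$$
By Lemma 4.3(b), the quadratic terms are bounded by $Cn\sqrt{\log n}\,q=o(\ell)\,q$.

Thus, for $d\in\{3,k\}$ and either choice of cubic comparison, the terms of (4.2) with $r\le d$ and $j\le2$ have sum
$$\succeq\ c\,\ell q-C\ell q^2+\tfrac1{10}(1-R)^2\sum_{r\le d,\ r\text{ odd}}\lambda_r^2-E_d.\tag{4.3}$$

**Step 2: The low-degree comparison.** Lemma 4.3(c) with $\kappa=0$ gives $|\langle g_r,w\rangle|\preceq3\|g_r\|_2$. Since $1-R\succeq q/2$,
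$$\Delta_1+\Delta_2\succeq\tfrac12I_2\,\ell q-Cn\sqrt{\log n}.$$
Multiply this by $(\log n)^{1/4}q$ and add (4.3) with $d=3$. This accounts for all of $\Psi_{\rm lo}$, since $\Delta_3^\circ$ has no term with $j=3$. Because $I_2>0$, the new positive term absorbs $C\ell q^2$. The new negative term is $o(\ell)\,q$. Hence
$$\Psi_{\rm lo}\succeq c\,\ell q-E_3.\tag{4.4}$$

**Step 3: Terms of higher order.** Let $3\le j\le r$. If $b=1$, condition 2 bounds the entries of $W_{r,j}$. Lemma 4.3(a) then gives
$$|\lambda_ra_j\langle W_{r,j},w^j\rangle|\preceq C\ell q\,(\zeta/\log n)^{j-1}.$$

For general $b$ we argue pointwise. Passing from $\mathcal N$ to all $b$-sparse unit vectors at most doubles the bound in condition 2. Sort the coordinates of $w$ by decreasing magnitude and split them into blocks of size $b$. The Euclidean norm of each block after the first is at most $b^{-1/2}$ times the $\ell_1$ norm of the preceding block. So these norms sum to at most $\|w\|_2+\|w\|_1/\sqrt b\le\sqrt q+q\sqrt{n/b}$. Therefore
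$$|\lambda_ra_j\langle W_{r,j},w^j\rangle|\le C\sqrt{nb}\,\log n\,\big(\sqrt q+q\sqrt{n/b}\big)^j\le C'\ell q\Big(\sqrt{b/n}+(\zeta/\log n)^{j-1}\Big).$$

**Step 4: Conclusion.** For $0\le i\le k$ we have $\zeta^i\preceq1+\zeta^k$. So the terms in Step 3 are bounded by $o(\ell)\,q(1+\zeta^k)$. The same bound holds for the two remaining errors,
$$\ell q^2=\ell q\,\zeta\,\frac{\sqrt{b/n}}{\log n}\qquad\text{and}\qquad\zeta^kE_3\preceq n^{-\epsilon}\,\ell q\,\zeta^{k-1}.$$
Now add (4.3) with $d=k$, where $E_k=0$, to $\zeta^k$ times (4.4). We obtain
$$\Psi(x,x')\ge(c-o(1))\,\ell q\,(1+\zeta^k)+c\,\chi\,\ell\,(1-R)^2.$$
For $b=1$, every step was an SoS inequality. ∎

## 5 Limitation of relaxations: Proof of Theorem 1.4

Let $K_x$ be the set of data for which $h(x)$ is a maximizer over $\mathcal C$. We first bound the size of its lift. Restrict the lift $\mathcal L$ of $\mathcal C$ to the smallest face of the semidefinite cone containing its feasible matrices, so that Slater's condition holds. By duality, $Z\in K_x$ if and only if some $Q\succeq0$ satisfies
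$$\langle Z,h(x)-X\rangle=\langle Q,P\rangle\qquad\text{for all }(X,P)\in\mathcal L.$$
These are linear equations in $(Z,Q)$. So $K_x$ has a lift of size at most $\exp(n^\delta)$.

On balanced labelings, up to a positive factor and a term independent of $x'$, the objective is $F(x')=\sum_{r\ge1}\mu_r\langle Z_r,v^r\rangle$ with $\|\mu\|=1$.

Suppose the relaxation is tight with probability at least $\eta>0$ for infinitely many $n$. Choose $x$ with $\gamma(K_x-M(x))\ge\eta$. Let $x'$ be uniform among balanced labelings at Hamming distance $2\lfloor n/4\rfloor$ from $x$, so that $q\ge1/2$. Fix $r\ge3$, and let
$$T=\operatorname{sgn}(\mu_r)\,\sqrt n\,(\log n)\,w^r,$$
placed in the component of degree $r$. By Lemma 3.3, for $j\le12\lceil n^\delta\rceil$,
$$\|\langle T,T'\rangle\|_{L^{2j}}\le Cn(\log n)^2(j/n)^{3/2}=o(j).$$
Proposition 3.1 gives a labeling $x'$ and a point $Z\in K_x$ within distance $O(1)$ of $M(x)+T$. At this point,
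$$0\ge F(x')-F(x)\ge|\mu_r|\,q^r\sqrt n\log n-O(\sqrt\ell).$$
Hence $\mu_r=o(1)$ for every $r\ge3$.

By Cauchy–Schwarz and (2.2), we now have $\sum_rr|\mu_r\lambda_r|\le\varsigma\sqrt{2(I_2+o(1))\ell}$, where $\varsigma^2=\sum_rr\mu_r^2\ge1$. Since $I_2<1$, Lemma 2.1 shows that w.h.p. some balanced labeling scores strictly more than $x_0$. This is a contradiction. ∎

## 6 Discussion

Theorem 1.2 concerns convex decision regions, and does not say that recovery is computationally hard. When $I>1$ and $I_2>0$, the usual two-round method [1] works in polynomial time. We recall why.

Take an independent standard Gaussian $H$ and put $\omega=(\log n)^{1/4}$. Given $x_0$, the observations $Z'=Z+\omega H$ and $Z''=Z-H/\omega$ are independent. The noise in each $Z'_r$ has injective norm $O(\omega\sqrt n)=o(\sqrt\ell)$ w.h.p. So $Z_1'$ or the leading eigenvector of $Z_2'$ gives a unit vector $\hat u\perp\mathbf 1$ with $|\langle\hat u,x_0\rangle|=(1-o(1))\sqrt n$. If $s$ is not even, an odd component of $Z'$ fixes its sign.

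Now contract each $Z_r''$ with $r-1$ copies of $\hat u$, and add the results with weights $r\lambda_r$. The signal is $(2I+o(1))\sqrt n\,(\log n)\,x_0$, up to a global sign if $s$ is even. W.h.p. every coordinate of the noise is at most $(2\sqrt I+o(1))\sqrt n\log n$ in absolute value. Since $I>1$, taking signs recovers the labels.

Thus, for $I>1$, $I_2>0$ and $I_3<1/2$, one refinement step accomplishes something that requires size $\exp(n^{\Omega(1)})$ from any semidefinite decoder.

The role of degree three is reminiscent of the work of Ahmadi and Zhang [2], who showed that local minima of cubic polynomials can be found by semidefinite programming. A cubic has at most one strict local maximum, whereas the interpolation (3.1) uses higher degrees to create two.

We have not treated the boundary cases $I=1$ and $I_3=(1-\delta)/2$. Our proofs also use Gaussian noise, and we leave open the corresponding threshold for the sparse hypergraph block model.

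## 7 Miscellaneous proofs

### 7.1 Proof of Lemma 3.5

First let $d=1$, and write $P(\xi)=P_0+\xi P_1$. We may assume $P_0\succ0$: otherwise add a small multiple of the identity and take a subsequential limit of the resulting matrices $\Omega$.

For complex $|t|<1$, the matrix $P_0+tP_1$ has positive definite Hermitian part. Its principal square root $X(t)=\sum_iX_it^i$ is holomorphic, with real symmetric coefficients. The numerical range of such a square root lies in the sector $|\arg z|\le\pi/4$ [12, Theorem V.3.35]. Equivalently, if $X=X'+iX''$ with $X',X''$ Hermitian, then $X'\pm X''\succeq0$.

Put $\Omega_{ij}=3^{-i-j}X_iX_j$ for $0\le i,j\le J$. This is a Gram matrix, and the required congruence follows from $X(t)^2=P_0+tP_1$.

To bound its norm, let $|t|=|t'|=1/3$, and write $X=X(t)$, $V=X(t')$ and $U=V-X$. Then
$$XU+UV=(t'-t)P_1,$$
and
$$\operatorname{Re}\operatorname{tr}\big((XU)^*UV\big)=\tfrac12\sum_\pm\operatorname{tr}\big(U^*(X'\pm X'')\,U\,(V'\pm V'')\big)\ge0.$$
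It follows that $\|XU\|_F\le\frac23\|P_1\|_F$. Since $XV-P_0=tP_1+XU$, we get $\|X(t)X(t')-P_0\|_F\le\|P_1\|_F$. Parseval's identity on the torus $|t|=|t'|=1/3$ now gives
$$\|\Omega\|_F^2\le\|P_0\|_F^2+\|P_1\|_F^2=\mathbb E\|P\|_F^2.$$

For general $d$, apply this construction in the first variable, separately for each value of the other variables. The result is a positive semidefinite matrix-valued function of $d-1$ variables, with no larger mean squared Frobenius norm. Apply the induction hypothesis to it. The congruence in the first variable is linear in the blocks, so it passes to multilinear extensions in the other variables. ∎

### 7.2 Proof of Lemma 2.1

Take $x=x_0$. By a net argument, w.h.p. every $W_r$ has injective norm $O(\sqrt n)$.

Let $x'$ be balanced and differ from $x$ on $S$. Then $1-R=2|S|/n$ and $\|v-u\|^2=4|S|/n$. Taylor expansion gives, uniformly in $S$,
$$\langle W_r,v^r-u^r\rangle=\langle g_r,v-u\rangle+O(|S|/\sqrt n).$$

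The vector $g=\sum_r\mu_rg_r$ has law $N(0,\varsigma^2\Pi)$, and $\Pi$ subtracts the mean within each community. We may therefore write $-x_ig_i=\varsigma(\xi_i-\bar\xi_i)$. Here the $\xi_i$ are i.i.d. $N(0,1)$, and $\bar\xi_i$ is their mean over the community of $i$, which is $o(1)$ w.h.p. Using $1-R^r\le r(1-R)$ and the hypothesis on $\mu$, we obtain
$$F(x')-F(x)\ge\frac{2\varsigma}{\sqrt n}\sum_{i\in S}\Big(\xi_i-\sqrt{2I'\log n}-C\Big).$$

Choose $a'\in(I',a)$. W.h.p. each community contains $n^{1-a'-o(1)}$ indices with $\xi_i\ge\sqrt{2a'\log n}$. Let $S$ consist of $\lceil n^{1-a}\rceil$ such indices from each community. For large $n$ every summand is at least one, and the claim follows. ∎

## Bibliography

[1] E. Abbe. Community detection and stochastic block models: Recent developments. *Journal of Machine Learning Research*, 18(177):1–86, 2018.

[2] A. A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. *Advances in Mathematics*, 397, 2022.

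[3] A. S. Bandeira. Random Laplacian matrices and convex relaxations. *Foundations of Computational Mathematics*, 18(2):345–379, 2018.

[4] L. Birgé. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP Probabilités et Statistiques*, 42:273–325, 2006.

[5] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153:179–199, 2015.

[6] Y. Fei and Y. Chen. Achieving the Bayes error rate in stochastic block model by SDP, robustly. In *COLT*, 2019.

[7] J. Gaudio and N. Joshi. Community detection in the hypergraph SBM: Exact recovery given the similarity matrix. In *COLT*, 2023. arXiv:2208.12227.

[8] S. Guo, E. X. Fang, and J. Lu. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303, 2026.

[9] B. Hajek, Y. Wu, and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Transactions on Information Theory*, 62(5):2788–2797, 2016.

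[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[11] S. B. Hopkins, J. Shi, and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. In *COLT*, 2015.

[12] T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

[13] C. Kim. *Statistical Limits of Graphical Channel Models and a Semidefinite Programming Approach*. PhD thesis, MIT, 2018.

[14] C. Kim, A. S. Bandeira, and M. X. Goemans. Community detection in hypergraphs, spiked tensor models, and sum-of-squares. In *SampTA*, 2017. arXiv:1705.02973.

[15] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[16] D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

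[17] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

[18] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[19] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
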